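# A Histogram Proof of the Silva–Derpich Theorem on Universal Lossy Source Coding and Model Identification

Claude

*Autonomous unpublished manuscript*

**Abstract:** Silva and Derpich (*Entropy* 2018, 20, 640) proved that a class of densities admits a strongly minimax universal scheme for joint fixed-rate lossy coding and model identification exactly when it is $L_1$-totally bounded. Their proof rests on the skeleton estimator and on quoted inequalities from statistical learning and quantization theory. This work gives a short, self-contained proof in which the first-stage encoder only counts the training samples in the cells of a grid. The grid does not depend on the class, and the only probabilistic estimate is the variance of a binomial random variable. The proof applies to every bounded distortion measure and does not assume that optimal codes exist.

**Keywords:** fixed-rate lossy source coding; joint coding and modeling; universal source coding; histograms; $L_1$-totally bounded classes

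## 1. Introduction

Universal source coding asks for a code that performs almost as well as one designed for the true source, when that source is only known to lie in a class $\mathcal F$. The lossless problem was formalized by Davisson [1], and the fixed-rate lossy problem was developed by Ziv [2] and by Neuhoff, Gray and Davisson [3]. A good lossless code also supplies a model of the source. A good lossy code need not do so.

Raginsky [4] therefore asked for both objectives at once. In his two-stage scheme, the encoder uses a training block to describe a model and then compresses a new block with a code matched to that model. He showed that this succeeds for bounded parametric families under smoothness and Vapnik–Chervonenkis conditions.

Silva and Derpich [5] (Theorem 2), continuing their work in [6], found the exact condition: the two objectives can be met uniformly over $\mathcal F$ if and only if $\mathcal F$ is $L_1$-totally bounded. Theirs is the only earlier proof we know. It uses the skeleton estimator of Yatracos [7], which covers $\mathcal F$ by a finite net and selects a net point by comparing probabilities on all pairwise Scheffé sets. The analysis quotes an oracle inequality and a maximal inequality from Devroye and Lugosi [8], tunes the net against the covering numbers of $\mathcal F$, and concludes with a mismatch lemma from [4].

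### Contributions of This Work

We prove the theorem without constructing a net-based estimator or selecting among candidates from the data at the encoder. The cell counts of a slowly refined histogram cost $o(n)$ bits, so they can be sent exactly. Total boundedness is then needed only once, to make the bias of the histogram uniformly small.

The ingredients are classical, and the contribution is the observation that they suffice. Sending empirical counts is a standard first stage for finite alphabets (see [1]). The $L_1$ consistency of histograms is due to Abou-Jaoude [9]; see also [10]. The uniform approximation of a totally bounded set by local averages belongs to the theory of the Kolmogorov–Riesz compactness theorem, as presented by Hanche-Olsen and Holden [11]. Lemma 2 is an elementary form of the mismatch bounds of Gray, Neuhoff and Shields [12] and of [4]. The matched second stage is Raginsky's, and the converse is the argument of [5] with one step removed.

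Section 2 sets up the problem. Section 3 states two lemmas, and Section 4 gives the theorem and the scheme. Sections 5 and 6 compare the two proofs and discuss the scope of this one. The complete proof is in Section 7.

## 2. Preliminaries

### 2.1. Basic Definitions

Let $\mathbb X\subset\mathbb R^d$ be a Borel set, let $\lambda$ be Lebesgue measure, and let $\|\cdot\|$ be the norm of $L_1(\mathbb R^d)$. Write $\mathcal{AC}(\mathbb X)$ for the probability measures $\mu$ on $\mathbb X$ that have a density $g_\mu$, which we extend by zero outside $\mathbb X$. The total variation distance is

$$V(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|=\tfrac12\|g_\mu-g_\nu\|.$$

A class of such measures is *$L_1$-totally bounded* if, for every $\epsilon>0$, it is covered by finitely many $V$-balls of radius $\epsilon$ centered in the class. Throughout, $\mathcal F=\{\mu_\theta:\theta\in\Theta\}\subset\mathcal{AC}(\mathbb X)$ is nonempty.

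A *dyadic cube* is a set $2^{-k}(a+[0,1)^d)$ with $a\in\mathbb Z^d$ and an integer $k\ge0$. A *dyadic step function* is a finite linear combination of indicators of dyadic cubes. These functions are dense in $L_1(\mathbb R^d)$, because compactly supported continuous functions are dense and are uniformly continuous.

### 2.2. Fixed-Rate Lossy Source Coding

Let $\hat{\mathbb X}$ be the reproduction alphabet. Let $\rho:\mathbb X\times\hat{\mathbb X}\to[0,M]$, with $M<\infty$, be a distortion function that is measurable in its first argument. For a *codebook*, meaning a nonempty finite set $\Gamma\subset\hat{\mathbb X}^n$, put

$$\ell_\Gamma(x^n)=\min_{y^n\in\Gamma}\frac1n\sum_{i=1}^n\rho(x_i,y_i),\qquad D_\mu(\Gamma)=\int\ell_\Gamma\,d\mu^n. \tag{1}$$

No encoder for $\Gamma$, with or without training data, has distortion below $\ell_\Gamma(x^n)$. The nearest-codeword encoder, with ties broken in a fixed order, attains it. Hence the $n$-order operational distortion-rate function of [4,5] is

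$$D^n_\mu(R)=\inf_{|\Gamma|\le2^{nR}}D_\mu(\Gamma). \tag{2}$$

### 2.3. Two-Stage Joint Coding and Modeling

Let the training block $Z^n$ and the source block $X^n$ be independent, each with law $\mu^n$. A *joint coding and modeling rule* $\mathcal C^{n,n}$ consists of finite sets $\tilde S_n$ and $S_n$ together with:

- a first-stage encoder $f_n:\mathbb X^n\to\tilde S_n$ and a model decoder $\phi_n:\tilde S_n\to\Theta$;
- for each $t\in\tilde S_n$, an encoder $f_{n,t}:\mathbb X^n\to S_n$ and a decoder $\phi_{n,t}:S_n\to\hat{\mathbb X}^n$.

The transmitter sends $T=f_n(Z^n)$ and $f_{n,T}(X^n)$, at rate $R(\mathcal C^{n,n})=\frac1n\log_2(|\tilde S_n||S_n|)$. The receiver outputs the model $\mu_{\phi_n(T)}$ and the reproduction $\phi_{n,T}(f_{n,T}(X^n))$. The expected per-letter distortion is denoted by $D_\mu(\mathcal C^{n,n})$, and its conditional version given $Z^n$ by $D_\mu(\mathcal C^{n,n}|Z^n)$.

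**Definition 1** ([5], Definition 4). *A scheme $\{\mathcal C^{n,n}:n\ge1\}$ is strongly minimax universal for $\mathcal F$ at rate $R$ if*

- **(a)** $\lim_{n}\sup_{\mu\in\mathcal F}\,[D_\mu(\mathcal C^{n,n})-D^n_\mu(R)]=0$,
- **(b)** $\lim_{n}\sup_{\mu\in\mathcal F}\mathbb E_\mu V(\mu_{\phi_n(T)},\mu)=0$,
- **(c)** $\limsup_{n}R(\mathcal C^{n,n})\le R$.

## 3. Zero-Rate Density Estimation with Histograms

### 3.1. The Cell Counts

The cube $[-k,k)^d$ is tiled by $(k2^{k+1})^d$ dyadic cubes of side $2^{-k}$. Let $\mathcal Q_n$ be this tiling for the largest integer $k\ge0$ such that

$$|\mathcal Q_n|\le n^{1/3}.$$

Then $k\to\infty$ as $n\to\infty$. For small $n$ the tiling is empty, and sums over it are zero.

Let $T=(T_Q)_{Q\in\mathcal Q_n}$ be the vector of counts $T_Q=|\{i\le n:Z_i\in Q\}|$. It takes values in $\{0,\dots,n\}^{\mathcal Q_n}$. Each vector $t$ in this set defines a histogram

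$$h_t=\sum_{Q\in\mathcal Q_n}\frac{t_Q}{n}\,\frac{\mathbf 1_Q}{\lambda(Q)}\in L_1(\mathbb R^d).$$

**Lemma 1.** *If $\mathcal G\subset\mathcal{AC}(\mathbb X)$ is $L_1$-totally bounded, then $\sup_{\mu\in\mathcal G}\mathbb E_\mu\|h_T-g_\mu\|\to0$ as $n\to\infty$.*

See Section 7.1 for the proof.

### 3.2. Connection with Lossy Coding

The second lemma converts an error in the model into an error in distortion, with a constant that does not depend on the block length.

**Lemma 2.** *For all $\mu,\nu\in\mathcal{AC}(\mathbb X)$, all $n\ge1$, all codebooks $\Gamma\subset\hat{\mathbb X}^n$ and all $R>0$,*

$$|D_\mu(\Gamma)-D_\nu(\Gamma)|\le MV(\mu,\nu),\qquad |D^n_\mu(R)-D^n_\nu(R)|\le MV(\mu,\nu).$$

See Section 7.2 for the proof.

## 4. Joint Source Coding and Modeling Results

### 4.1. Main Result: The Histogram Scheme

**Theorem 1.** *Let $R>0$. A strongly minimax universal joint coding and modeling scheme for $\mathcal F$ at rate $R$ exists if and only if $\mathcal F$ is $L_1$-totally bounded.*

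This contains Theorem 2 of [5], which assumes in addition that $\rho$ is a power of a bounded metric and that the infimum in (2) is attained.

The scheme is as follows. For each of the finitely many $t\in\tilde S_n=\{0,\dots,n\}^{\mathcal Q_n}$, fix in advance a model $\nu_t\in\mathcal F$ and a codebook $\Gamma_t$ of size at most $2^{nR}$ such that

$$\|g_{\nu_t}-h_t\|\le\inf_{\nu\in\mathcal F}\|g_\nu-h_t\|+\frac1n,\qquad D_{\nu_t}(\Gamma_t)\le D^n_{\nu_t}(R)+\frac1n. \tag{3}$$

1. **First stage.** Send the counts $T$. The receiver outputs an index $\phi_n(T)\in\Theta$ of $\nu_T$.
2. **Second stage.** Send the index, in $S_n=\{1,\dots,\lfloor2^{nR}\rfloor\}$, of the word of $\Gamma_T$ nearest to $X^n$. The receiver outputs that word.

See Section 7.3 for the proof of the theorem.

### 4.2. Further Properties of the Scheme

Let $D_\mu(R)=\lim_nD^n_\mu(R)$ be the distortion-rate function. The limit exists because products of codebooks make $nD^n_\mu(R)$ subadditive. The following statements are not needed for Theorem 1.

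**Corollary 1.** *Fix $R>0$ and use the histogram scheme.*

1. *For any $\mathcal F$ and any $\mu\in\mathcal F$, we have $V(\nu_T,\mu)\to0$ and $D_\mu(\mathcal C^{n,n}|Z^n)\to D_\mu(R)$ almost surely.*
2. *If $\mathcal F$ is $L_1$-totally bounded, then (a) also holds with $D_\mu(R)$ in place of $D^n_\mu(R)$.*
3. *The single scheme built for $\mathcal F=\mathcal{AC}(\mathbb X)$ satisfies (c), and it satisfies (a) and (b) with the suprema taken over any $L_1$-totally bounded class $\mathcal G\subset\mathcal{AC}(\mathbb X)$. Its model need not belong to $\mathcal G$.*

See Appendix A for the proof. Part 1 gives the almost-sure properties (22) and (23) of [5] for the present scheme. Part 2 supplies the uniform convergence discussed after Definition 3 of [5], by a covering argument in the spirit of [3].

## 5. Summary of the Results

The table lists what replaces each step of the original proof.

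| Step | Proof in [5] | Present proof |
|---|---|---|
| First-stage encoder | Minimum-distance selection from a skeleton of $\mathcal F$, using all pairwise Scheffé sets | Cell counts, independent of $\mathcal F$ |
| Approximation | Oracle inequality quoted from [8] (Theorem 6.3) | Step functions and the triangle inequality |
| Sampling error | Hoeffding-based maximal inequality quoted from [8] (Theorem 7.1) | Variance of a binomial |
| Zero rate | Radius tuned against the covering numbers | Number of count vectors |
| Mismatch | Lemma C.1 of [4], quoted for powers of a metric | Changing one letter at a time |
| Converse | Zero-rate reduction, then finiteness of the set of models | Finiteness of the set of models |

## 6. Conclusions

The characterization of Silva and Derpich follows from two elementary facts. Averaging over cells does not increase the $L_1$ norm, and one letter affects the per-letter distortion by at most $M/n$. The resulting first-stage encoder is the same for all classes, rates and distortion measures.

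The skeleton estimator keeps an advantage on the separate question of convergence speed, because it adapts to the entropy of $\mathcal F$. We do not claim for the histogram the class-specific rates in Section 4.2 and Theorems 3 and 4 of [5]. The choices in (3) are also existence statements, with no claim of computational efficiency.

## 7. Proofs of Results

### 7.1. Lemma 1

**Proof.** For $u\in L_1(\mathbb R^d)$, define the cell average

$$P_nu=\sum_{Q\in\mathcal Q_n}\Big(\int_Qu\,d\lambda\Big)\frac{\mathbf 1_Q}{\lambda(Q)}.$$

This map is linear, and $\|P_nu\|=\sum_Q|\int_Qu\,d\lambda|\le\|u\|$.

The count $T_Q$ is binomial, so $T_Q/n$ has mean $\mu(Q)$ and variance at most $1/n$. Thus, for every $\mu$,

$$\mathbb E_\mu\|h_T-P_ng_\mu\|=\sum_{Q\in\mathcal Q_n}\mathbb E_\mu\Big|\frac{T_Q}n-\mu(Q)\Big|\le\frac{|\mathcal Q_n|}{\sqrt n}\le n^{-1/6}. \tag{4}$$

Fix $\epsilon>0$. Since $\mathcal G$ is totally bounded and dyadic step functions are dense, there is a finite set $U$ of dyadic step functions such that each $\mu\in\mathcal G$ has some $u\in U$ with $\|g_\mu-u\|\le\epsilon$. For all large $n$, every cube occurring in $U$ is a union of cells of $\mathcal Q_n$, so $P_n$ fixes every member of $U$. For these $n$ and all $\mu\in\mathcal G$,

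$$\|P_ng_\mu-g_\mu\|\le\|P_n(g_\mu-u)\|+\|u-g_\mu\|\le2\epsilon. \tag{5}$$

Adding (4) and (5) proves the lemma. □

### 7.2. Lemma 2

**Proof.** Fix all coordinates of $x^n$ except $x_i$. Changing $x_i$ changes each average in (1) by at most $M/n$, so the same is true of their minimum. As a function of $x_i$, therefore, $\ell_\Gamma$ stays within $M/(2n)$ of some constant $c$. Since $g_\mu-g_\nu$ has integral zero,

$$\Big|\int\ell_\Gamma\,(g_\mu-g_\nu)\,dx_i\Big|=\Big|\int(\ell_\Gamma-c)(g_\mu-g_\nu)\,dx_i\Big|\le\frac Mn\,V(\mu,\nu).$$

By Fubini's theorem, switching the law of one independent coordinate from $\mu$ to $\nu$ changes the mean of $\ell_\Gamma$ by at most $MV(\mu,\nu)/n$. Switching the $n$ coordinates in turn gives the first inequality. Taking infima over $|\Gamma|\le2^{nR}$ gives the second. □

### 7.3. Theorem 1

**Proof.** *Sufficiency.* Let $\mathcal F$ be totally bounded and use the histogram scheme. Its rate is at most $R+n^{-2/3}\log_2(n+1)$, which gives (c).

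For $\mu\in\mathcal F$, the first choice in (3) yields

$$V(\nu_T,\mu)\le\tfrac12\|g_{\nu_T}-h_T\|+\tfrac12\|h_T-g_\mu\|\le\|h_T-g_\mu\|+\frac1{2n}. \tag{6}$$

Hence Lemma 1 gives (b).

By (2), Lemma 2 and the second choice in (3),

$$\begin{aligned}0\le D_\mu(\Gamma_T)-D^n_\mu(R)&\le D_{\nu_T}(\Gamma_T)-D^n_{\nu_T}(R)+2MV(\nu_T,\mu)\\&\le\frac1n+2MV(\nu_T,\mu).\end{aligned} \tag{7}$$

Since $X^n$ is independent of $Z^n$, we have $D_\mu(\mathcal C^{n,n}|Z^n)=D_\mu(\Gamma_T)$. Taking expectations in (7) and using (b) gives (a).

*Necessity.* Take any scheme satisfying (b), and let $\epsilon>0$. For some $n$, every $\mu\in\mathcal F$ satisfies

$$\min_{t\in\tilde S_n}V(\mu_{\phi_n(t)},\mu)\le\mathbb E_\mu V(\mu_{\phi_n(T)},\mu)<\epsilon.$$

The $\epsilon$-balls around the finitely many models $\mu_{\phi_n(t)}\in\mathcal F$ therefore cover $\mathcal F$. □

## Appendix A. Proof of Corollary 1

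**Part 1.** Hoeffding's inequality [13] states that a binomial variable $B$ with parameters $(n,p)$ satisfies $\mathbb P(|B/n-p|>\delta)\le2e^{-2n\delta^2}$ for every $\delta>0$. So the probability that $|T_Q/n-\mu(Q)|>n^{-2/5}$ for some $Q\in\mathcal Q_n$ is at most $2n^{1/3}e^{-2n^{1/5}}$, which is summable. By the Borel–Cantelli lemma, almost surely $\|h_T-P_ng_\mu\|\le n^{-1/15}$ for all large $n$. Also $\|P_ng_\mu-g_\mu\|\to0$, by (5) with $\mathcal G=\{\mu\}$. Both claims now follow from (6) and (7), which hold for every training block and do not use total boundedness.

**Part 2.** By Lemma 2, the functions $\mu\mapsto D^n_\mu(R)$ are $M$-Lipschitz for $V$, and hence so is their limit. If the $\epsilon$-balls around $\mu_1,\dots,\mu_N$ cover $\mathcal F$, then

$$\sup_{\mu\in\mathcal F}|D^n_\mu(R)-D_\mu(R)|\le\max_{j\le N}|D^n_{\mu_j}(R)-D_{\mu_j}(R)|+2M\epsilon.$$

Let $n\to\infty$ and then $\epsilon\to0$, and combine the result with (a).

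**Part 3.** For this scheme the rate bound is unchanged, and (6) and (7) hold for every $\mu\in\mathcal{AC}(\mathbb X)$. Take expectations and apply Lemma 1 to $\mathcal G$. □
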